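\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spann}{span}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Xnew}{X_{\mathrm{new}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finding a low-rank matrix in a subspace:\\
a short proof of local convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does alternating between rank truncation and projection onto a matrix
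subspace lead to a nearby low-rank element of that subspace?
Nakatsukasa, Soma and Uschmajew bounded the error ratio of one step by
$\cos\theta+O(\eps^2)$, where $\eps$ is the current error and $\theta$ is the
angle between two tangent spaces. We prove their theorem without expanding or
differentiating the truncated SVD. The proof applies one consequence of the
Eckart--Young theorem at both ends of a line segment. It gives the bound
$\cos\theta$ with no remainder on an explicit neighborhood, together with the
sharp asymptotic factor $\cos^2\theta$.
\end{abstract}

\section{Introduction}

A subspace of matrices is cheap to store once a basis of low-rank matrices is
known for it. Nakatsukasa, Soma and Uschmajew~\cite{NSU} compute such bases
greedily, one matrix at a time. Given a subspace
$\cM\subseteq\mathbb{R}^{m\times n}$, Phase~I of their method guesses a rank
$r$ by soft thresholding. Phase~II then uses alternating projections to
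\begin{equation}\label{eq:problem}
 \text{find } X\in\cM \quad\text{with}\quad \|X\|_F=1
 \quad\text{and}\quad \rank(X)\le r.
\end{equation}
Their main convergence theorem~\cite[Theorem~4]{NSU} concerns a rank-$r$
solution $X_*$ at which the unit sphere of $\cM$ meets the rank-$r$ matrices
at an angle $\theta>0$. It states that, for $X$ on that sphere and near $X_*$,
the next iterate $\Xnew$ is uniquely defined and satisfies
\begin{equation}\label{eq:original}
 \frac{\|\Xnew-X_*\|_F}{\|X-X_*\|_F}\le\cos\theta+O(\|X-X_*\|_F^2),
\end{equation}
so that the iteration converges locally at a linear rate.

\subsection{Our contribution}

We give a short proof of this theorem. The proof in~\cite{NSU} and the shorter
chain rule argument recalled in Section~\ref{sec:analysis} both depend on a
first-order expansion of the truncated SVD, and that is where their work lies.
We show that the expansion is unnecessary. It suffices to know that a segment
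joining two rank-$r$ matrices is almost orthogonal to the normal directions at
its two ends, and this follows from the Eckart--Young theorem by expanding a
square. No perturbation theory for singular vectors, smoothness of
projections or $O(\cdot)$ term enters the proof.

The conclusion is also stronger than~\eqref{eq:original}: the remainder
disappears, and the neighborhood is explicit. The order of the remainder is a
delicate point, because the intermediate estimate from
which~\eqref{eq:original} is derived in~\cite{NSU} holds in general only with
a first-order remainder (see Section~\ref{sec:quality}).

\subsection{Outline and notation}

Section~\ref{sec:method} defines the iteration and states the two textbook
facts that we use. Section~\ref{sec:analysis} reviews earlier arguments and
proves the theorem. Section~\ref{sec:quality} tests the estimate on an example.

\paragraph{Notation}
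From now on $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner
product and norm, and $\cP_L$ is the orthogonal projection onto a subspace
$L$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$,
continued by zeros. We write
\[
 \cB=\{X\in\cM:\|X\|=1\},\qquad
 \cR_r=\{X\in\mathbb{R}^{m\times n}:\rank(X)\le r\}.
\]

\section{Finding a low-rank matrix via truncation and projection}
\label{sec:method}

A \emph{truncation} $\cT_r(X)$ is obtained from an SVD of $X$ by keeping the
$r$ leading terms. It does not depend on the chosen SVD if
$\sigma_r(X)>\sigma_{r+1}(X)$. One step of Phase~II for
problem~\eqref{eq:problem} is
\begin{equation}\label{eq:step}
 Y=\cT_r(X),\qquad \Xnew=\frac{\cP_\cM Y}{\|\cP_\cM Y\|}.
\end{equation}
Multiplying $X$ by a positive number does not change $\Xnew$, so there is no
loss in taking the starting value in $\cB$.

A step of Phase~I differs only in the choice of $Y$. It has parameters
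$0<\delta<1$ and $0\le\tau_{tol}<1$. If $X\in\cB$ has $k\ge1$ singular values
above $\tau_{tol}$, one forms $X'=\cT_k(X)/\|\cT_k(X)\|$ and obtains $Y$ by
replacing each singular value $x$ of $X'$ with $\max(x-\delta/\sqrt{k},0)$.

Apart from the SVD itself, we use two
facts~\cite[Secs.~7.3--7.4]{HJ}. The \emph{Eckart--Young theorem} says that
every truncation of $X$ is a nearest point of $\cR_r$:
\[
 \|X-\cT_r(X)\|\le\|X-B\|\qquad\text{for all }B\in\cR_r.
\]
\emph{Weyl's inequality} says that $|\sigma_i(X)-\sigma_i(Z)|\le\|X-Z\|$ for
all $X$, $Z$ and $i$.

\section{Convergence analysis}\label{sec:analysis}

Local linear convergence of alternating projections is known in great
generality. Lewis and Malick~\cite{LM} treat transversal manifolds, Andersson
and Carlsson~\cite{AC} nontangential ones, and Drusvyatskiy, Ioffe and
Lewis~\cite{DIL} intrinsically transversal closed sets. The direct proof
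of~\eqref{eq:original} in~\cite{NSU} block diagonalizes $X$ up to second order
by almost orthogonal matrices, passes to their polar factors, and invokes
Wedin's perturbation theorem for singular subspaces~\cite{Wedin}.

The shortest earlier route that we know applies the chain rule to the
composition of the two projections. Lai and Varghese~\cite[Theorem~2]{LV} do
this for matrix completion. Vu and Raich~\cite{VR} obtain explicit regions of
convergence by a quantitative linearization, and Zheng and Chen~\cite{ZC} give
a recent treatment for general manifolds. This route produces the factor
$\cos^2\theta$, which is classical for two subspaces~\cite{KW}. It takes as
input that $\cT_r$ is differentiable at $X_*$, with the projection onto the
tangent space as its derivative. That fact is imported from differential
geometry~\cite{FL,LM} or from perturbation expansions of singular
subspaces~\cite{VCR}. Moreover, for $\theta=\pi/2$ a first-order expansion
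does not give the remainder in~\eqref{eq:original}, and a separate argument
is required. The proof below needs neither the derivative nor this case
distinction.

\subsection{Local convergence of the iteration}

Call $N$ \emph{normal at} a matrix $A$ if $A^TN=0$ and $NA^T=0$. For instance,
the discarded part $X-\cT_r(X)$ of an SVD is normal at $\cT_r(X)$.

Fix $X_*\in\cB$ of rank $r$ and put $\sigma=\sigma_r(X_*)\in(0,1]$. The
tangent spaces of $\cB$ and $\cR_r$ at $X_*$ are
\[
 S=\{Z\in\cM:\ip{Z}{X_*}=0\},\qquad
 T=\{N: N\text{ is normal at }X_*\}^\perp,
\]
and we use them only through these formulas. As in~\cite{NSU}, we assume
\begin{equation}\label{eq:assumption}
 S\cap T=\{0\}.
\end{equation}
The angle $\theta\in[0,\pi/2]$ between them is defined by
\[
 \cos\theta=\max\{\ip{Z}{W}: Z\in S,\ W\in T,\ \|Z\|\le1,\ \|W\|\le1\}.
\]
Thus $\|\cP_SW\|\le\cos\theta\,\|W\|$ for $W\in T$,
and~\eqref{eq:assumption} means that $\cos\theta<1$.

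\begin{theorem}\label{thm:main}
Let $X_*\in\cB$ have rank $r$ and satisfy~\eqref{eq:assumption}. For every
$X\in\cB$ with $\eps=\|X-X_*\|<\sigma/2$, the step~\eqref{eq:step} is uniquely
defined, and
\begin{equation}\label{eq:main}
 \|\Xnew-X_*\|\le\frac{\cos^2\theta}{(1-2\eps/\sigma)^3}\,\|X-X_*\|.
\end{equation}
If $\eps\le(1-\cos\theta)\,\sigma/6$, then
\begin{equation}\label{eq:contraction}
 \|\Xnew-X_*\|\le\cos\theta\,\|X-X_*\|,
\end{equation}
and the iteration started at $X$ is uniquely defined and converges linearly to
$X_*$. In particular, \eqref{eq:original} holds.
\end{theorem}

The consequence for Phase~I observed in~\cite[Corollary~5]{NSU} carries over.

\begin{corollary}\label{cor:phaseone}
If in addition $r=1$, then the steps of Phases~I and~II coincide near $X_*$.
Hence Phase~I also satisfies~\eqref{eq:main} and~\eqref{eq:contraction} there,
and converges locally at a linear rate.
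\end{corollary}

The proof of the theorem rests on the following inequality of Federer type;
see Remark~\ref{rem:credit} for its origin.

\begin{lemma}\label{lem:chord}
If $A$ has rank $r$, $N$ is normal at $A$, and $B\in\cR_r$, then
\[
 \ip{N}{B-A}\le\frac{\|N\|\,\|B-A\|^2}{2\sigma_r(A)}.
\]
\end{lemma}

\begin{proof}
We may assume $N\ne0$ and scale it so that $\|N\|=\sigma_r(A)$. By normality,
the nonzero SVD terms of $A$ and of $N$ together form an SVD of $A+N$. No
singular value of $N$ exceeds $\sigma_r(A)$, so $A$ is a truncation of $A+N$.
The Eckart--Young theorem gives $\|N\|^2\le\|N-(B-A)\|^2$, that is,
$2\ip{N}{B-A}\le\|B-A\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c=\cos\theta$ and $\gamma=1-2\eps/\sigma>0$. Weyl's inequality gives
$\sigma_r(X)>\sigma/2>\sigma_{r+1}(X)$, so $Y=\cT_r(X)$ is unique and
$\sigma_r(Y)>\sigma/2$. Let $A=\ip{X}{X_*}X_*$. Since
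$\ip{X}{X_*}\ge1-\eps>1/2$, also $\sigma_r(A)>\sigma/2$. The matrices $A$ and
$Y$ are nearest to $X$ in $\spann\{X_*\}$ and in $\cR_r$, respectively, and
both sets contain $X_*$. Hence
\[
 \|X-A\|\le\eps,\qquad \|X-Y\|\le\eps.
\]
Set $H=Y-A$ and $h=\|H\|$. We apply Lemma~\ref{lem:chord} at both ends of the
segment from $A$ to $Y$.

The matrix $N=H-\cP_TH$ is normal at $X_*$, hence at $A$, so
$\|N\|^2=\ip{N}{H}\le\|N\|h^2/\sigma$. Therefore
\begin{equation}\label{eq:first}
 \|\cP_SH\|\le c\,\|\cP_TH\|+\|N\|\le h\,(c+h/\sigma).
\end{equation}
The matrix $X-Y$ is normal at $Y$, so $\ip{X-Y}{-H}\le\eps h^2/\sigma$. Since
$X-A\in S$, it follows from~\eqref{eq:first} that
\begin{equation}\label{eq:second}
 h^2=\ip{X-A}{\cP_SH}+\ip{X-Y}{-H}\le\eps h\,(c+2h/\sigma).
\end{equation}
With $q=c+2h/\sigma$, these two inequalities give $\|\cP_SH\|\le qh$ and
$h\le q\eps$. The latter implies $q\le c+2q\eps/\sigma$, that is,
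$q\le c/\gamma$. As $\cP_SA=0$, we obtain
\[
 \|\cP_SY\|=\|\cP_SH\|\le q^2\eps\le c^2\eps/\gamma^2.
\]

It remains to normalize $\cP_\cM Y=\ip{Y}{X_*}X_*+\cP_SY$. From
$\|Y-X_*\|\le2\eps$ we get $\ip{Y}{X_*}\ge1-2\eps\ge\gamma>0$. So $\Xnew$ is
defined, and its angle $\phi$ with $X_*$ is less than $\pi/2$. Both matrices
have norm one, whence
\[
 \|\Xnew-X_*\|\le\phi\le\tan\phi=\frac{\|\cP_SY\|}{\ip{Y}{X_*}}
 \le\frac{c^2\eps}{\gamma^3}.
\]
This is~\eqref{eq:main}. If $\eps\le(1-c)\sigma/6$, then
$\gamma^3\ge1-6\eps/\sigma\ge c$, which gives~\eqref{eq:contraction}. The
matrix $\Xnew\in\cB$ then satisfies the same hypothesis, and by induction the
$j$th iterate is uniquely defined and lies within $c^j\eps$ of $X_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phaseone}]
By Weyl's inequality, $\sigma_1(X)\ge1-\eps$ and $\sigma_2(X)\le\eps$. For
small $\eps$ we thus have $1\le k\le n$ and
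\[
 \sigma_2(X')\le\frac{\eps}{1-\eps}<\frac{\delta}{\sqrt n}
 \le\frac{\delta}{\sqrt k}\le\delta<1-\eps\le\sigma_1(X').
\]
Only the leading singular value survives the thresholding. So $Y$ is a
positive multiple of $\cT_1(X)$, and the factor cancels in the normalization.
\end{proof}

\begin{remark}\label{rem:credit}
Lemma~\ref{lem:chord} is the version for $\cR_r$ of Federer's inequality for
sets of positive reach~\cite[Theorem~4.8]{Federer}, and expanding a
nearest-point inequality is the usual way to prove such bounds. Federer also
uses his inequality at two points, to show that the nearest-point map is
Lipschitz. That $A$ is a truncation of $A+N$ for small normal $N$ appears in
Luke's study of the prox-regularity of $\cR_r$~\cite{Luke}, and Wei, Cai, Chan
and Leung~\cite[Lemma~4.1]{WCCL} prove a close relative of the lemma. Near
orthogonality of normals and chords drives the analysis of alternating
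projections by Lewis, Luke and Malick~\cite{LLM}. They estimate the lengths of
successive steps and assume transversality, which here would mean
$S+T=\mathbb{R}^{m\times n}$.

What we add is the use of the segment from $\ip{X}{X_*}X_*$ to $\cT_r(X)$ and
the resulting pair~\eqref{eq:first}--\eqref{eq:second}. Starting the segment
at $A$ rather than at $X_*$ puts $X-A$ exactly in $S$. Both curvature terms
are then proportional to $h^2$ and are absorbed into the factor $q$, so that
no additive remainder arises.
\end{remark}

\section{Sharpness of the convergence estimate}\label{sec:quality}

If $\theta=\pi/2$, then~\eqref{eq:main} shows that $X_*$ is found in a single
step from any $X\in\cB$ with $\|X-X_*\|<\sigma/2$. For $0<\theta<\pi/2$, put
$c=\cos\theta$ and $s=\sin\theta$, and take $r=1$ and $\cM=\spann\{X_*,Z\}$
with
\[
 X_*=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
 Z=\begin{bmatrix}0&c/\sqrt2\\c/\sqrt2&s\end{bmatrix}.
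\]
Here $S=\spann\{Z\}$, and $T$ consists of the matrices with zero $(2,2)$
entry, so the angle between them is $\theta$. Let $X=\sqrt{1-t^2}\,X_*+tZ$
with $t>0$ small, so that $\eps=t+O(t^3)$. This symmetric matrix has
eigenvalues $\lambda_1=1+O(t^2)$ and $\lambda_2=st+O(t^2)$, and its truncation
is $Y=(X-\lambda_2I)/(1-\lambda_2/\lambda_1)$. Thus
\[
 Y_{11}=1+O(t^2),\qquad
 Y_{12}=Y_{21}=\frac{ct}{\sqrt2}\bigl(1+st+O(t^2)\bigr),\qquad
 Y_{22}=O(t^2).
\]

We draw two conclusions. First, $\ip{Y}{X_*}=1+O(t^2)$ and
$\ip{Y}{Z}=c^2t+O(t^2)$, so $\|\Xnew-X_*\|/\eps\to\cos^2\theta$ as $t\to0$.
The numerator in~\eqref{eq:main} therefore cannot be lowered.

Second, the off-diagonal entries alone give
\[
 \frac{\|\cT_1(X)-X_*\|}{\|X-X_*\|}
 \ge\cos\theta+\eps\cos\theta\sin\theta+O(\eps^2).
\]
The proof in~\cite{NSU} bounds this quotient by $\cos\theta+O(\eps^2)$, and
afterwards uses only that $\cP_\cM$ is nonexpansive and that normalization is
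harmless. By the example, the remainder at that step has to be $O(\eps)$. This
does not affect linear convergence. The statement~\eqref{eq:original} is
nevertheless correct as it stands, since by~\eqref{eq:first} the projection
onto $\cM$ gains a second factor close to $\cos\theta$.

\end{document}
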